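# The Implicit Pruning of AdaGrad on Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are usually trained with far more neurons than they need, and the optimizer decides how many are finally used. Wang et al. (2021) showed that, on homogeneous networks, RMSProp and Adam without momentum approach KKT points of the Euclidean max-margin problem, whereas AdaGrad approaches KKT points of a weighted problem. The weights depend on the whole trajectory, and their effect on the trained network has remained unclear. We prove that they prune it. For leaky ReLU networks of any depth with Gaussian initialization, the unmodified AdaGrad flow fits the data, and the fraction of neurons that survive in its limit direction tends to zero in every layer as the width grows. No regularization or noise is involved. In the same setting, RMSProp and Adam can keep a quarter of the neurons. For discrete minibatch AdaGrad with arbitrarily small rounding noise, a two-layer ReLU network of any width that fits $N$ examples with positive margin keeps at most $N$ neurons. Technically, we establish an exclusion principle between neurons, and show that the conditioner generated by AdaGrad separates the neurons enough for it to apply.

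## 1 Introduction

An overparameterized network can fit its training set in many ways. A standard approach to understanding which fit is selected is to study the limit of the normalized parameters $w/\|w\|$. For homogeneous networks, Lyu & Li (2020) proved that gradient descent leads to KKT points of the Euclidean max-margin problem.

Wang et al. (2021) extended this theory to adaptive algorithms. RMSProp and Adam without momentum, written Adam (w/m), forget old gradients and lead to the same problem as gradient descent. AdaGrad does not forget. Its conditioner converges to a positive vector $h_\infty$, and the norm in the max-margin problem becomes $\sum_c w_c^2/h_{\infty,c}$. Their experiments show that $h_\infty$ varies from run to run.

This characterization leaves open what kind of network AdaGrad learns. The vector $h_\infty$ is an integral over an infinite, nonsmooth trajectory, and a weighted Euclidean norm does not appear to favor any particular structure.

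We show that it favors very narrow networks. Under the Euclidean norm, a neuron can be split into parallel copies at no cost. Under AdaGrad, each copy has its own history and hence its own cost, and the copies compete. Say that a neuron *survives* in a limit direction if its weights there are not all zero. Deleting the other neurons does not change the limiting classifier on any input.

**Our main result** is the following.

**Theorem 1 (Informal).**

1. Train a leaky ReLU network of any depth and width $m$ by the AdaGrad flow from Gaussian initialization. With probability tending to one, it fits the data and only $o(m)$ neurons survive in each hidden layer.
2. This is false for RMSProp and Adam (w/m), which can keep $(1/4-o(1))m$ neurons.
3. Train a two-layer ReLU network of any width by discrete minibatch AdaGrad with arbitrarily small multiplicative gradient noise. Almost surely, if it fits the $N$ examples with positive margin, at most $N$ neurons survive.

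The **technical contributions** are as follows. (1) We prove an exclusion principle. At a KKT point, surviving neurons of one layer with the same activation pattern cannot form a long chain of decreasing conditioners. (2) We show that in a wide network the conditioner of a neuron is, to leading order, a quadratic function of its initial forward and backward signals. The survivors then lie near a negligible set of initial signals, whatever features are learned later. (3) For the noisy discrete algorithm, we prove that $h_\infty$ almost surely avoids every fixed hypersurface. This requires no differentiability of the dynamics.

## 2 Related Work

**Implicit Regularization of First-order Methods.** Margin maximization was proved for linear models by Soudry et al. (2018), and for homogeneous networks, in the KKT sense, by Lyu & Li (2020). Schechtman & Schreuder (2025) treated stochastic subgradient descent on nonsmooth networks, on the event that the normalized margin stays positive. Our discrete analysis uses an event of the same kind and adapts their stochastic approximation argument.

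**Trajectory-dependent Bias of Adaptive Algorithms.** Gunasekar et al. (2018) and Qian & Qian (2019) showed that the bias of AdaGrad on linear models depends on its history, and Wang et al. (2021) obtained the weighted problem for deep networks. Without its stability constant, Adam has an $\ell_\infty$ bias under quickly decaying learning rates (Gronich & Vardi, 2026a). Under constant or slowly decaying rates on deep models, it has a trajectory-dependent weighted Euclidean bias (Gronich & Vardi, 2026b). These works identify the optimization problem but do not count the neurons of its solution.

**Sparsity of Trained Networks.** Yaguchi et al. (2018) and Mehta et al. (2019) found that adaptive optimizers remove units when combined with explicit regularization. Liang et al. (2026) bound the number of *directions* along which the neurons of a two-layer network align, and many neurons may share one direction. Bottman et al. (2023) show that generic coordinate weights in an explicit quadratic penalty make the critical points of smooth losses isolated. In our setting the weights cannot be chosen, since the trajectory produces them. To our knowledge, no earlier work proves that AdaGrad prunes neurons without regularization.

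We also borrow lazy training estimates (Jacot et al., 2018; Du et al., 2019) and Gaussian conditioning for backward signals (Yang, 2020). The dimension count in Appendix C.3 parallels the competitive exclusion principle of ecology (Levin, 1970).

## 3 Preliminaries

The training set is $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[N]$. Let $\sigma(u)=\max(u,\alpha u)$ with $0\le\alpha<1$. A network with parameters $w=(W_1,\dots,W_L)$, $L\ge2$, and hidden width $m$ computes
$$z_i^0=x_i,\qquad u_i^l=W_lz_i^{l-1},\qquad z_i^l=\sigma(u_i^l)/\sqrt m,\qquad \Phi(w,x_i)=u_i^L\in\mathbb R .$$
The margins $q_i=y_i\Phi(w,x_i)$ are $L$-homogeneous. The loss is $\mathcal L=\sum_i\ell(q_i)$, where $\ell(q)=e^{-q}$ or $\log(1+e^{-q})$. Put $r_i=-\ell'(q_i)>0$ and $q_{\min}=\min_iq_i$.

Backpropagation computes
$$b_i^L=1,\qquad \beta_i^l=W_{l+1}^\top b_i^{l+1},\qquad b^l_{ij}=\sigma'(u^l_{ij})\beta^l_{ij}/\sqrt m, \tag{1}$$
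and returns the vector with blocks $y_ib_i^l(z_i^{l-1})^\top$. At each zero pre-activation, $\sigma'$ may be any number in $[\alpha,1]$. Let $\mathcal D_i(w)$ be the convex hull of the possible results. Its elements have the same block form with averaged $b$ and $\beta$. The averages satisfy (1), the last identity whenever $u^l_{ij}\neq0$.

The map $\mathcal D_i$ is semialgebraic and $(L-1)$-homogeneous, has a closed graph, and satisfies $\langle v,w\rangle=Lq_i(w)$ for $v\in\mathcal D_i(w)$. It contains the Clarke subdifferential $\partial q_i$. Along any absolutely continuous curve, at almost every time, $\dot q_i=\langle v,\dot w\rangle$ for all $v\in\mathcal D_i(w)$ (Bolte & Pauwels, 2021).

### 3.1 Continuous Flow for Adaptive Algorithms

For a constant $\varepsilon>0$, the AdaGrad flow is
$$\dot w=-h\odot g,\qquad g(t)\in\partial\mathcal L(w(t)),\qquad h(t)=\Big(\varepsilon+\int_0^tg(s)^2\,ds\Big)^{-1/2}, \tag{2}$$
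with powers taken entrywise. The RMSProp flow replaces the integral by $\int_0^t(1-\vartheta)e^{-(1-\vartheta)(t-s)}g(s)^2ds$, where $0<\vartheta<1$. The Adam (w/m) flow further divides this by $1-\vartheta^t$.

### 3.2 KKT Point

For a positive vector $h$, consider the problem
$$\min\ \tfrac12\sum_cw_c^2/h_c\quad\text{subject to}\quad q_i(w)\ge1\ \text{ for all } i. \tag{$P_h$}$$
A feasible $w$ is a KKT point if
$$w=h\odot\sum_i\lambda_iv_i,\qquad v_i\in\mathcal D_i(w),\qquad\lambda_i\ge0,\qquad\lambda_i(q_i(w)-1)=0. \tag{3}$$
A *limit direction* is a limit point of $w/\|w\|$ as time tends to infinity.

**Fact 1** (Wang et al., 2021, Lemma 4 and Theorems 4 and 6). If a solution of (2) satisfies $\mathcal L<\ell(0)$ at some time, then $\mathcal L\to0$, $\|w\|\to\infty$, and $h(t)$ converges to a positive vector $h_\infty$. Every limit direction is a positive multiple of a KKT point of $(P_{h_\infty})$.

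**Notations.** The weights of neuron $j$ in hidden layer $l$ are row $j$ of $W_l$ and column $j$ of $W_{l+1}$. We index them by the units $c$ of the two adjacent layers, and write $h_j=(h_{j,c})_c$ for the corresponding entries of $h_\infty$. Given a limit direction, $k_l$ is the number of survivors in layer $l$. Inequalities between quadratic forms are pointwise. The positive constants $C,c_0$ may change from line to line.

## 4 Main Results

Section 4.1 gives a condition that every survivor must satisfy. Sections 4.2 and 4.3 apply it to the flow and to the discrete algorithm.

### 4.1 Viable Conditioners: Definition and Results

Fix a KKT point of $(P_{h_\infty})$, with the multipliers and backward signals of (3), and fix a hidden layer $l$. For $\chi=(p,\zeta)\in\mathbb R^N\times\mathbb R^N$, define
$$\psi_c(\chi)=\begin{cases}\sum_iz^{l-1}_{ic}\,p_i,& c\text{ in layer }l-1,\\[2pt] \sum_i\lambda_iy_ib^{l+1}_{ic}\,\zeta_i,& c\text{ in layer }l+1.\end{cases}$$
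We call $\psi=(\psi_c)_c$ the *environment*. It is common to all neurons of the layer.

The *pattern* of neuron $j$ is $\pi=(\operatorname{sign}u^l_{ij})_i\in\{-1,0,1\}^N$. Let $I=\{i:\sigma(\pi_i)\ne0\}$. Let $X_\pi$ be the subspace of those $\chi$ with $\zeta_i=0$ for all $i\notin I$, and $p_i=0$ for all $i\notin I$ with $\pi_i\neq0$.

**Definition 1.** A positive vector $(h_c)_c$ is *viable* for $(\psi,\pi)$ if the quadratic form
$$\Omega_h(\chi)=\sum_ch_c\psi_c(\chi)^2-2\sqrt m\sum_{i\in I}\frac{p_i\zeta_i}{\sigma'(\pi_i)}$$
on $X_\pi$ has a kernel vector $\chi$ with $\psi(\chi)\ne0$. We write $h\succ h'$ if $\sum_c(h_c-h'_c)\psi_c(\chi)^2>0$ whenever $\psi(\chi)\ne0$.

**Theorem 2 (Exclusion principle).**

(a) If neuron $j$ survives with pattern $\pi$, then $h_j$ is viable for $(\psi,\pi)$. The kernel vector can be chosen so that the weights of the neuron are $h_{j,c}\psi_c(\chi)$.

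(b) For any linear map $\psi$ and any $\pi$, a chain $h^1\succ\dots\succ h^k$ of viable vectors has $k\le2N$.

The proof is in Appendix A. For an isotropic conditioner all $h_j$ coincide, and (b) imposes no restriction.

### 4.2 Results for Adaptive Algorithms: Continuous Case

**Assumption 1.**

I. (Data). The inputs are nonzero and pairwise non-parallel. The labels are arbitrary.

II. (Activation). Either $\alpha>0$, or $L=2$ and no entry of any input is zero.

III. (Initialization). The entries of $w(0)$ are independent standard Gaussians.

**Theorem 3.** Fix the data, $L$, $\alpha$, $\varepsilon$ and $\delta>0$, and let Assumption 1 hold. For all sufficiently large $m$, the following holds with probability at least $1-\delta$. Every solution of the AdaGrad flow satisfies $\mathcal L\to0$, and every limit direction satisfies
$$k_l\le\delta m\qquad(l=1,\dots,L-1).$$

The theorem makes no assumption on the trajectory. Its conclusion fails for conditioners that forget.

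**Proposition 1.** Let $L=2$, $N=1$ and $y_1=1$. Under the RMSProp flow or the Adam (w/m) flow, every neuron whose initial pre-activation and output weight are positive survives in every limit direction. Under Assumption 1, the fraction of such neurons tends to $1/4$ in probability.

### 4.3 Results for Adaptive Algorithms: Discrete Case

In this subsection the data, the initialization and the hidden widths are arbitrary, and $\sqrt m$ may be replaced by any positive constant. Let $\hat g_t$ be the unbiased minibatch gradient at $w_t$. It is computed by backpropagation, with a fixed value of $\sigma'(0)$, on an independent uniform batch of fixed size. The full batch is allowed. For any $\eta>0$, starting from $G_0=\varepsilon\mathbf 1$, set
$$g_t=\xi_t\odot\hat g_t,\qquad G_{t+1}=G_t+g_t^2,\qquad w_{t+1}=w_t-\eta\,G_{t+1}^{-1/2}\odot g_t. \tag{4}$$

**Assumption 2 (Rounding noise).** The factors $\xi_{t,c}\in[1/2,2]$ are i.i.d., independent of the batches, and have mean one. The variable $\log\xi_{t,c}$ has a density whose square root is $C^1$.

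The factors may be concentrated arbitrarily close to one. This is a smooth version of the probabilistic model of rounding errors (Higham & Mary, 2019). We work on the event that the data are fitted with positive margin:
$$\mathcal M=\Big\{\liminf_{t\to\infty}\frac{q_{\min}(w_t)}{1+\|w_t\|^L}>0\Big\}.$$

**Theorem 4.** Under Assumption 2, almost surely on $\mathcal M$, $G_t^{-1/2}$ converges to a positive vector $h_\infty$. Let $J$ be a nonempty set of coordinates, and let $\Gamma\subset\mathbb R^J_{>0}$ be a countable union of $C^1$ submanifolds of positive codimension. Then
$$\mathbb P\big(\mathcal M,\ \text{each coordinate in }J\text{ has at least two nonzero gradients},\ h_{\infty,J}\in\Gamma\big)=0 .$$

**Theorem 5.** Under Assumption 2, almost surely on $\mathcal M$, every limit direction of (4) satisfies
$$k_l\le N(k_{l-1}+k_{l+1})\qquad(l=1,\dots,L-1),$$
with the conventions $k_0=0$ and $k_L=1$. In particular, a two-layer network keeps at most $N$ neurons.

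Thus any layer placed between two narrow layers is pruned to a size independent of its own width. Both theorems are proved in Appendix C.

### 4.4 Discussions

First, a very small anisotropy changes the limit completely. By (5) below, the entries of $h_\infty^{-1}$ exceed $\sqrt\varepsilon$ by at most $\mathcal L(w(0))/2$ *in total*. In a wide network, almost all of them are therefore close to the limiting value for RMSProp.

Second, the results concern limit directions and give no rate. We expect pruning to be slow, especially in the regime of Theorem 3. We make no claim about test error.

Third, Theorem 3 does not cover $\alpha=0$ with $L\ge3$, where neurons that are initially inactive on all inputs may become active late. Theorem 5 covers that case, but it requires noise and the event $\mathcal M$, and it does not bound two adjacent wide layers.

## 5 Proof of Theorem 3

The proof has three stages. (I) We describe each neuron by a type of bounded dimension, whose initial distribution is asymptotically Gaussian. (II) We show that the conditioner is essentially fixed before the types move. (III) We use Theorem 2 to confine the types of the survivors to a small set. The lemmas are proved in Appendix B.

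Constants here do not depend on $m$, and $o(\cdot)$ refers to $m\to\infty$, uniformly over solutions. We delete input coordinates that vanish on the whole training set, since their weights never move.

### 5.1 Types at Initialization

The *type* of neuron $j$ in layer $l$ is $\tau_j=((u^l_{ij})_i,(\beta^l_{ij})_i)\in\mathbb R^{2N}$. Along the flow, the backward signals come from a measurable representation $g=-\sum_ir_iv_i$ with $v_i\in\mathcal D_i(w)$.

For a gate vector $s\in\{\alpha,1\}^N$, define time-dependent linear functionals
$$\phi^s_c(u,\beta)=\frac1{\sqrt m}\begin{cases}\sum_ir_iy_is_iz^{l-1}_{ic}\beta_i,&c\text{ in layer }l-1,\\[2pt] \sum_ir_iy_is_ib^{l+1}_{ic}u_i,&c\text{ in layer }l+1.\end{cases}$$
If neuron $j$ has nonzero pre-activations with $\sigma'(u^l_{ij})=s_i$, the gradient of its weight $c$ is $-\phi_c^s(\tau_j)$.

The vector $s=0$ occurs only when $\alpha=0$ and $L=2$. Neurons that start with it never move and do not survive, so we consider only $s\ne0$.

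**Lemma 1.** For each hidden layer there are a subspace $V_l\subset\mathbb R^{2N}$ of dimension at least two, containing all possible types, and a nondegenerate centered Gaussian law $\mu_l$ on $V_l$. Neither depends on $m$. For large $m$, with probability at least $1-\delta$, the following hold at time zero.

(i) The empirical law of the types in layer $l$ is within $o(1)$ of $\mu_l$ in the 2-Wasserstein distance.

(ii) $\|W_l\|_{\rm op}\le C\sqrt m$, $|\Phi(w,x_i)|\le C$, and the Gram matrix of $(z_i^{L-1})_i$ is at least $c_0I$.

(iii) All hidden pre-activations have absolute value at least $m^{-2}$, and all $\phi_c^s$ have norm at least $m^{-C}$ on $V_l$.

We work on this event, and give $V_l$ the Euclidean norm $|\cdot|$ in which $\mu_l$ is standard.

### 5.2 Approximation of the Conditioner

The chain rule applied to (2) gives the conservation law
$$\frac{d}{dt}\Big(\mathcal L+2\sum_ch_c^{-1}\Big)=-\sum_ch_cg_c^2+\sum_ch_cg_c^2=0. \tag{5}$$
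Hence the conditioner hardly changes once the loss is small.

Let $t_*$ be the first time at which the path $w(\cdot)$ has length $\log^2m$. Call a neuron *stable* if none of its pre-activations vanishes on $[0,t_*]$.

**Lemma 2.** We have $t_*<\infty$, $\mathcal L(w(t_*))\le Ce^{-c_0\log^2m}$ and $\int_0^{t_*}\|r\|^2dt\le C$. In each hidden layer all but $o(m)$ neurons are stable, and
$$\operatorname*{ess\,sup}_{t\le t_*}\sum_j|\tau_j(t)-\tau_j(0)|^2=o(m).$$

In particular, Fact 1 applies. From now on $\tau_j$ means $\tau_j(0)$. Put
$$f_{j,c}=2\varepsilon^{3/2}\big(\varepsilon^{-1/2}-h_{j,c}\big).$$

**Lemma 3.** Fix a hidden layer, a gate vector $s$ and a number $A\geq1$. Let $\mathcal J$ be the set of stable neurons with gate vector $s$ and $|\tau_j|\le A$. There are positive semidefinite quadratic forms $Q_c$ on $V_l$, with traces $T_c>0$, such that
$$\max_c\ \sum_{j\in\mathcal J}\frac{|f_{j,c}-Q_c(\tau_j)|}{T_c}=o(m).$$

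### 5.3 Counting the Survivors

Fix a limit direction, a hidden layer with environment $\psi$, and $s,A$ as in Lemma 3. Define quadratic forms on $\mathbb R^{2N}$ by
$$E_j=\sum_cf_{j,c}\psi_c^2,\qquad E(\tau)=\sum_cQ_c(\tau)\psi_c^2,\qquad\bar E=\sum_cT_c\psi_c^2 .$$
Since every $T_c$ is positive,
$$E_{j'}-E_j\ge\kappa\bar E\ \text{ for some }\kappa>0\quad\Longrightarrow\quad h_j\succ h_{j'}. \tag{6}$$
Let $\omega_c\geq 0$ be the least number with $T_c\psi_c^2\le\omega_c\bar E$. Taking traces in a basis orthonormal for $\bar E$, modulo its kernel, gives $\sum_c\omega_c=\operatorname{rank}\bar E\le2N$.

*Step 1: replacing neurons by types.* We have
$$|E_j-E(\tau_j)|\le\Big(\sum_c\omega_c\frac{|f_{j,c}-Q_c(\tau_j)|}{T_c}\Big)\bar E .$$
Fix $\theta\in(0,1)$. By Lemma 3 and Markov's inequality, $|E_j-E(\tau_j)|\le\theta\bar E$ for all but $o(m)$ neurons of $\mathcal J$.

Fix a pattern $\pi$. Let $\mathcal S$ be the set of neurons of $\mathcal J$ that satisfy this bound and survive with pattern $\pi$. Let $U\subset V_l$ be the $\theta$-neighborhood of their types. Since $|Q_c(\tau)-Q_c(\tau')|\le T_c|\tau-\tau'|(|\tau|+|\tau'|)$, for each $\tau\in U$ there is $j\in\mathcal S$ with
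$$|E_j-E(\tau)|\le\theta'\bar E,\qquad\theta'=(2A+2)\theta. \tag{7}$$

*Step 2: most rays are good.* Fix $\kappa\in(0,1)$. Call a unit vector $e\in V_l$ *good* if $E(e)\ge\frac\kappa2\bar E$.

Let $e$ be uniform on the sphere. The largest eigenvalue of $Q_c$ is at least $T_c/(2N)$, so $\mathbb P(Q_c(e)<\kappa T_c)\le C\sqrt\kappa$. By Markov's inequality, with probability at least $1-C\sqrt\kappa$ the indices $c$ with $Q_c(e)<\kappa T_c$ satisfy $\sum\omega_c\le1/2$. In that case the remaining indices contribute at least half of $\bar E$, so $e$ is good.

*Step 3: a good ray meets $U$ in a small set.* Let $e$ be good. Suppose that $\rho_1e,\dots,\rho_ke\in U$ and $\rho_{a+1}^2-\rho_a^2\ge6\theta'/\kappa$ for all $a$. Choose $j_a$ for $\rho_ae$ by (7). Then
$$E_{j_{a+1}}-E_{j_a}\ge(\rho_{a+1}^2-\rho_a^2)E(e)-2\theta'\bar E\ge\theta'\bar E .$$
By (6) and Theorem 2, $k\le2N$. Hence $\{\rho^2:\rho\ge0,\ \rho e\in U\}$ is covered by $2N$ intervals of length $12\theta'/\kappa$.

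Under $\mu_l$ the direction is uniform, and the squared radius is independent of it with bounded density. Taking $\kappa=\theta^{2/3}$ gives
$$\mu_l(U)\le C\sqrt\kappa+C\theta'/\kappa\le CA\theta^{1/3},$$
where $C$ depends only on $N$.

*Step 4: conclusion.* By Lemma 1(i), for large $m$ the empirical law of the types is within Prokhorov distance less than $\theta$ of $\mu_l$. This controls all sets simultaneously, so $|\mathcal S|/m\le\mu_l(U)+\theta$. Summing over the at most $6^N$ pairs $(s,\pi)$ gives
$$k_l/m\le\mu_l(|\tau|\ge A)+6^N\big(CA\theta^{1/3}+\theta\big)+o(1).$$
Choose $A$ large, then $\theta$ small, then $m$ large. This proves Theorem 3. ∎

## 6 Conclusion

The memory of AdaGrad acts as an implicit pruning mechanism. It removes almost every neuron from wide leaky ReLU networks of any depth. With arbitrarily small rounding noise, it leaves at most one neuron per example in a two-layer network that reaches positive margin. Two questions remain open: whether a width-independent bound holds without noise and at every depth, and whether Adam prunes in the regime where its rescaled conditioner also converges (Gronich & Vardi, 2026b).

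## A Proof of Theorem 2

(a) Set $p_i=\lambda_iy_ib^l_{ij}$ and $\zeta_i=z^l_{ij}$. Then $\chi=(p,\zeta)\in X_\pi$. By (3), weight $c$ of neuron $j$ equals $h_{j,c}\psi_c(\chi)$, so $\psi(\chi)\ne0$. At this point,
$$\tfrac12\partial_{p_i}\Omega_{h_j}=u^l_{ij}-\mathbf 1_{i\in I}\,u^l_{ij},$$
which vanishes if $i\in I$ or $\pi_i=0$. For $i\in I$, (1) gives
$$\tfrac12\partial_{\zeta_i}\Omega_{h_j}=\lambda_iy_i\Big(\beta^l_{ij}-\frac{\sqrt m\,b^l_{ij}}{\sigma'(\pi_i)}\Big)=0 .$$
These are all the free coordinates of $X_\pi$, so $\chi$ is a kernel vector.

(b) Let $h\succ h'$, and let $\chi$ be a kernel vector of $\Omega_h$ with $\psi(\chi)\neq0$. Let $Y$ be a subspace of maximal dimension on which $\Omega_h$ is negative definite. For $y\in Y$ and $a\in\mathbb R$,
$$\Omega_{h'}(y+a\chi)=\Omega_h(y)-\sum_c(h_c-h'_c)\psi_c(y+a\chi)^2 .$$
This is negative unless $y=0$ and $a=0$. The number of negative eigenvalues therefore increases at each step of the chain. The last form has at least $k-1$ negative eigenvalues and a nonzero kernel, so $k\le\dim X_\pi\le2N$. ∎

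## B Proofs for the Continuous Case

### B.1 Proof of Lemma 1

All limits in this proof are in probability.

*Forward signals.* Let $K^1$ be the Gram matrix of the inputs, and let $K^{l+1}=\mathbb E\,\sigma(u)\sigma(u)^\top$ for $u\sim\mathcal N(0,K^l)$. Given the earlier layers, the vectors $(u^l_{ij})_i$ are i.i.d. centered Gaussians whose covariance is the Gram matrix of $(z_i^{l-1})_i$. By induction and the law of large numbers, this Gram matrix tends to $K^l$.

For nonzero, pairwise non-parallel vectors $e_i$, the functions $\sigma(\langle\cdot,e_i\rangle)$ have kinks on distinct hyperplanes and are therefore linearly independent. The same holds for the functions $\sigma'(\langle\cdot,e_i\rangle)$, which jump on those hyperplanes. By induction, $K^l$ is positive definite for $l\ge2$. Likewise $\dot K^l=\mathbb E\,\sigma'(u)\sigma'(u)^\top$, with $u\sim\mathcal N(0,K^l)$, is positive definite for $l\ge1$.

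Together with the standard operator norm bound for Gaussian matrices, this gives (ii). A union bound gives the first part of (iii).

*Backward signals.* Put $B^{L-1}=\mathbf 1\mathbf 1^\top$ and $B^{l-1}=B^l\odot\dot K^l$. The entrywise product of a positive definite matrix and a positive semidefinite matrix with positive diagonal is positive definite. So $B^l$ is positive definite for $l\le L-2$.

Let $\mu_l=\mathcal N(0,K^l)\otimes\mathcal N(0,B^l)$, and let $V_l$ be its support. All types lie in $V_l$. Indeed, only $K^1$ and $B^{L-1}$ can be singular, $(u^1_{ij})_i$ always lies in the range of $K^1$, and $\beta^{L-1}_{ij}$ does not depend on $i$.

Let $P_l$ be the orthogonal projection onto the span of the $z_i^l$. By Gaussian conditioning, we may write
$$W_{l+1}=W_{l+1}P_l+\tilde W_{l+1}(I-P_l),$$
where the $\tilde W$'s are standard Gaussian matrices, independent of each other and of all pre-activations. The vectors $b_i^{l+1}$ are functions of the pre-activations and of $\tilde W_{l+2},\dots,\tilde W_L$. Moreover,
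$$\beta_i^l=\tilde W_{l+1}^\top b_i^{l+1}-P_l\tilde W_{l+1}^\top b_i^{l+1}+P_lW_{l+1}^\top b_i^{l+1}. \tag{8}$$

We argue downward in $l$. Suppose that the Gram matrix of $(b_i^{l+1})_i$ tends to $B^l$, and that $\langle u^{l+1}_{i'},b_i^{l+1}\rangle=o(\sqrt m)$ for all $i,i'$. Both statements hold for $l=L-1$.

The second term in (8) has norm bounded in probability, because $P_l$ has rank at most $N$. The third has norm $o(\sqrt m)$, because its inner product with $z^l_{i'}$ is $\langle u^{l+1}_{i'},b_i^{l+1}\rangle$ and $K^{l+1}$ is invertible. The first term is conditionally i.i.d. Gaussian across neurons, with covariance tending to $B^l$. This proves (i) for layer $l$.

Now apply (i) to the test functions $\sigma'(u_i)\beta_i\sigma'(u_{i'})\beta_{i'}$ and $u_{i'}\sigma'(u_i)\beta_i$. They are almost everywhere continuous and have quadratic growth, and the second has mean zero. This gives the two hypotheses for the next step.

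*Lower bound on $\phi^s_c$.* Given $W_1,\dots,W_{L-1}$, the outputs are Gaussian with covariance at least $c_0I$. On the event in (ii), the vector $r$ therefore has bounded range and bounded conditional density. So for any nonzero vector $a$ determined by these matrices,
$$\mathbb P\big(|\langle r,a\rangle|\le m^{-2}\|a\|\ \text{ and (ii) holds}\big)\le Cm^{-2}. \tag{9}$$

If $c$ is in layer $l-1$, evaluate $\phi_c^s$ at $(0,\mathbf 1)\in V_l$. Apply (9) with $a_i=y_is_iz^{l-1}_{ic}$. This vector has norm at least $m^{-C}$, by Assumption 1 and the first part of (iii).

If $c$ is in layer $l+1$, evaluate $\phi_c^s$ at $(v,0)$, where $v$ is a fixed vector in the range of $K^l$ with no zero entry. There are three cases.

- If $l+1=L$, apply (9) with $a_i=y_is_iv_i$.
- If $l+1=L-1$, then $b^{l+1}_{ic}=\sigma'(u^{l+1}_{ic})W_{L,c}/\sqrt m$. Apply (9) with $a_i=y_is_iv_i\sigma'(u^{l+1}_{ic})$, and use $\mathbb P(|W_{L,c}|\le m^{-2})\le m^{-2}$.
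- If $l+1\le L-2$, condition on the pre-activations and on $\tilde W_{l+3},\dots,\tilde W_L$. By (8), $(\beta^{l+1}_{ic})_i$ is Gaussian with covariance $(1-(P_{l+1})_{cc})(B^{l+1}+o(1))$. With probability tending to one, all diagonal entries of $P_{l+1}$ are $O(\log m/m)$. Then $\phi_c^s(v,0)$ is Gaussian with standard deviation at least $c_0/m$.

In every case, outside a common event of small probability, the lower bound $m^{-C}$ fails with probability $O(m^{-2})$. A union bound over the $O(m)$ triples $(l,s,c)$ proves (iii). ∎

### B.2 Proof of Lemma 2

Put $R=\log^2m$. Up to time $t_*$ we have $\|W_l\|_{\rm op}\le C\sqrt m$. Induction over the layers gives
$$\|z_i^l\|\le C,\qquad\|b_i^l\|\le C,\qquad\|\dot u_i^l\|\le C\|\dot w\| .$$
Thus $z_i^{L-1}$ moves by at most $CR/\sqrt m$, and the Gram matrix of these vectors stays above $c_0I$. The last block of $g$ is $-\sum_ir_iy_iz_i^{L-1}$, so
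$$\|g\|\ge c_0\|r\|\ge c_0\min(\mathcal L,1).$$

By (5), every entry of $h$ stays in $[c_0,\varepsilon^{-1/2}]$. Hence
$$\|\dot w\|\ge c_0\min(\mathcal L,1),\qquad-\dot{\mathcal L}\ge c_0\min(\mathcal L,1)\|\dot w\|,\qquad-\dot{\mathcal L}\ge c_0\|r\|^2 .$$
The loss has a positive minimum on the closed ball of radius $R$ about $w(0)$, so the first inequality gives $t_*<\infty$. Integrating the other two gives the bounds on $\mathcal L(w(t_*))$ and $\int\|r\|^2$.

By Minkowski's inequality,
$$\sum_j\Big(\int_0^{t_*}|\dot u^l_{ij}|\,dt\Big)^2\le CR^2. \tag{10}$$
An unstable neuron has a pre-activation that either starts within $m^{-1/4}$ of zero or moves by at least $m^{-1/4}$. By Lemma 1(i) and (10), there are $o(m)$ such neurons. Wasserstein convergence then implies that the sum of $|\tau_j(0)|^2$ over them is $o(m)$.

Let $\Delta$ denote the change from time zero. For every admissible choice of $\sigma'$, (1) now gives
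$$\|\Delta\beta_i^l\|\le C\sqrt m\,\|\Delta b_i^{l+1}\|+CR,\qquad\|\Delta b_i^l\|\le\|\Delta\beta_i^l\|/\sqrt m+o(1).$$
Starting from $\Delta b_i^L=0$, we obtain $\|\Delta\beta_i^l\|=o(\sqrt m)$. This bound passes to averages. Together with (10), it proves the last claim. ∎

### B.3 Proof of Lemma 3

Write $\phi_{c,t}$ for the restriction of $\phi_c^s$ to $V_l$ at time $t$, and define
$$Q_c(\tau)=\int_0^{t_*}\phi_{c,t}(\tau)^2dt,\qquad\text{so that}\qquad T_c=\int_0^{t_*}|\phi_{c,t}|^2dt .$$
Since $|\phi_{c,t}|\le C\|r\|/\sqrt m$, Lemma 2 gives $T_c\le C/m$.

For a lower bound, note that $\|\dot w\|\le C$ on $[0,t_*]$. By Lemma 1(iii), no pre-activation vanishes before time $m^{-C'}$, for a large constant $C'$. Until then $r$, $z$ and $b$ are $C$-Lipschitz in time. If $C'$ is large enough, $|\phi_{c,t}|$ stays above half its initial value on this interval. Hence $T_c\ge m^{-C}$.

For $j\in\mathcal J$, let $S_{j,c}(t)$ be the integral up to time $t$ of the squared gradient of its weight $c$. Let
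$$d_{j,c}^2=\frac1{T_c}\int_0^{t_*}|\phi_{c,t}|^2\,|\tau_j(t)-\tau_j(0)|^2dt .$$
Lemma 2 gives $\sum_jd_{j,c}^2=o(m)$, and hence $\sum_jd_{j,c}=o(m)$, uniformly in $c$. On $[0,t_*]$ the gradient is $-\phi_{c,t}(\tau_j(t))$, so the triangle inequality in $L^2$ yields
$$|S_{j,c}(t_*)-Q_c(\tau_j)|\le T_c\,d_{j,c}(d_{j,c}+2A).$$
By (5), $S_{j,c}(\infty)-S_{j,c}(t_*)\le C\mathcal L(w(t_*))$, which is smaller than any negative power of $m$.

Finally, $f_{j,c}=F(S_{j,c}(\infty))$, where $F(S)=2\varepsilon^{3/2}(\varepsilon^{-1/2}-(\varepsilon+S)^{-1/2})$. This function is 1-Lipschitz and satisfies $|F(S)-S|\le CS^2$. Therefore
$$\frac{|f_{j,c}-Q_c(\tau_j)|}{T_c}\le d_{j,c}(d_{j,c}+2A)+\frac{C\mathcal L(w(t_*))}{T_c}+CA^4T_c .$$
Summing over $j\in\mathcal J$ proves the lemma. ∎

### B.4 Proof of Proposition 1

For both flows $\int_0^\infty\|g\|^2dt<\infty$ (Wang et al., 2021, Appendix B.1). The moving averages of $g^2$ are therefore integrable in time, and so is $\|h(t)-\varepsilon^{-1/2}\mathbf 1\|$. Also $r_1\le\mathcal L(w(0))$.

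Put $\Lambda(t)=\|x_1\|(\varepsilon m)^{-1/2}\int_0^tr_1$. Consider a neuron with weight vector $\theta$, output weight $a$ and pre-activation $u$. Since $2|au|\le\|x_1\|\|\theta\|^2$,
$$\tfrac12\tfrac d{dt}\|\theta\|^2\le(\dot\Lambda+\iota_1)\|\theta\|^2$$
for an integrable function $\iota_1$. Hence $\|w(t)\|\le Ce^{\Lambda(t)}$, where constants may now depend on the trajectory.

If $a$ and $u$ are initially positive, they both increase, and
$$\tfrac d{dt}\log\big(a+u/\|x_1\|\big)=\dot\Lambda+\iota_2$$
with $\iota_2$ integrable. Thus $\|\theta(t)\|\ge c_0e^{\Lambda(t)}$, and the neuron survives. The last claim is the law of large numbers. ∎

## C Proofs for the Discrete Case

### C.1 Convergence of the Conditioner and KKT Points

We use the following special case of Theorem 3.2 of Davis et al. (2020).

**Fact 2.** Let $F$ be a set-valued map on a compact set $K$, with closed graph and nonempty compact convex values. Let $x_{t+1}=x_t+\nu_t(y_t+n_t)\in K$, and assume the following.

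- $\nu_t\ge0$, $\sum\nu_t=\infty$, $\sum\nu_t^2<\infty$, and $\sum\nu_tn_t$ converges.
- $y_t$ is bounded, and $\operatorname{dist}(y_t,F(x))\to0$ along each subsequence with $x_t\to x$.
- A continuous function $\gamma$ takes finitely many values on $Z=\{x:0\in F(x)\}$. It is nondecreasing along solutions of $\dot x\in F(x)$, and nonconstant along those starting outside $Z$.

Then $\gamma(x_t)$ converges, and all limit points of $x_t$ lie in $Z$.

**Lemma 4.** Almost surely on $\mathcal M$, $\|w_t\|\to\infty$, and $G_t$ has a finite limit with $\|G_\infty-G_t\|\le t^{-1+o(1)}$. Every limit direction is a positive multiple of a KKT point of $(P_{h_\infty})$.

*Proof.* Constants may depend on the sample path, and estimates are for large $t$. Put
$$\rho_t=\|w_t\|,\qquad a_t=\rho_t^L\sum_ir_i(w_t),\qquad A_t=\sum_{s<t}a_s .$$
Homogeneity gives $\|g_t\|\le Ca_t/\rho_t$. On $\mathcal M$ we have $\rho_t\ge c_0$ and $a_t\le N\rho_t^Le^{-c_0\rho_t^L}\le C$. Moreover,
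$$-\langle g_t,w_t\rangle=L\sum_ir_iq_i+(Y_{t+1}-Y_t),\qquad L\sum_ir_iq_i\ge c_0a_t, \tag{11}$$
where $Y$ is a martingale with increments bounded by $Ca_t$.

*Step 1: the accumulator converges.* If $A_t$ were bounded, $w_t$ would converge to a nonzero point, and $a_t$ would not tend to zero. So $A_t\to\infty$, and the martingale strong law gives $Y_t=o(A_t)$.

Let $H_t=\sum_cG_{t,c}^{1/2}w_{t,c}^2$. Since $G_t$ increases, (4) gives $H_{t+1}-H_t\ge-2\eta\langle g_t,w_t\rangle$. By (11), $H_t\ge c_0A_t$. On the other hand, $G_{t,c}\le CA_t$, so $H_t\le C\sqrt{A_t}\,\rho_t^2$. Therefore
$$A_t\le C\rho_t^4. \tag{12}$$
It follows that $\rho_t\to\infty$ and $a_t\le CA_t^{-2}$. Thus $\sum a_t^2\le C\sum a_t/A_t^2<\infty$, and both $G_t$ and $Y_t$ converge.

*Step 2: KKT points.* Write $h=h_\infty$, $\|w\|_*^2=\sum_cw_c^2/h_c$, $x_t=w_t/\rho_t$ and $\Pi_x=I-xx^\top$. With $\nu_t=\eta a_t/\rho_t^2$, (4) becomes
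$$x_{t+1}=x_t+\nu_t\Pi_{x_t}\big(h\odot(v_t+e_t)\big)+o(\nu_t).$$
Here $e_t$ is a bounded martingale difference, and $v_t$ is a convex combination of elements of the $\mathcal D_i(x_t)$ with weights proportional to $r_i(w_t)$.

We have $\sum\nu_t^2<\infty$. Also $\sum\nu_t=\infty$, because $\log\rho_t$ diverges and has increments at most $C\nu_t$. The noise series is a linear combination, with coefficients $h_c$, of martingales with increments $O(\nu_t)$, so it converges.

On $K=\{\|x\|=1,\ q_{\min}(x)\ge c_0\}$, define
$$F(x)=\Pi_x\Big(h\odot\operatorname{conv}\bigcup_{i:\,q_i(x)=q_{\min}(x)}\mathcal D_i(x)\Big),\qquad\gamma(x)=\frac{q_{\min}(x)}{\|x\|_*^L}.$$
Along a subsequence with $x_t\to x$, the weights of indices that are not minimal at $x$ tend to zero, since $\rho_t\to\infty$. This verifies the second condition of Fact 2.

Along a solution $\dot x=\Pi_x(h\odot v)$, the chain rule and $\langle v,x\rangle=Lq_{\min}$ give
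$$\frac d{dt}\log\gamma=\frac1{q_{\min}}\Big(\langle v,h\odot v\rangle-\frac{\langle v,x\rangle^2}{\|x\|_*^2}\Big)\ge0 .$$
By Cauchy–Schwarz, equality holds only when $\dot x=0$. If $0\in F(x)$, then $h\odot v$ is a positive multiple of $x$ for some admissible $v$, so $x/q_{\min}(x)^{1/L}$ is a KKT point.

The KKT set is semialgebraic. It is therefore a finite union of connected $C^1$ manifolds, on each of which the set of active constraints is constant. Along a curve in one of them, (3) gives $\frac12\frac d{dt}\|w\|_*^2=\sum_i\lambda_i\dot q_i=0$ almost everywhere. So $\gamma$ takes finitely many values on $Z$. Fact 2 proves the KKT claim and shows that $\gamma(x_t)\to\gamma_*>0$.

*Step 3: the rate.* Since $G_t^{-1/2}\to h$, (11) gives
$$\|w_{t+1}\|_*^2-\|w_t\|_*^2\ge-2\eta\langle g_t,w_t\rangle-o(a_t)\ge2\eta(Y_{t+1}-Y_t).$$
Hence $\|w_s\|_*^2\le\|w_t\|_*^2+C$ for $s\le t$. By Step 2, $a_t=\exp(-(\gamma_*+o(1))\|w_t\|_*^L)$. Together these give $\min_{t/2\le s<t}a_s\ge a_t^{1+o(1)}$. By (12),
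$$\lfloor t/2\rfloor\,a_t^{1+o(1)}\le A_t\le a_t^{-o(1)} .$$
So $\|g_t\|\le Ca_t\le t^{-1+o(1)}$. Summing the squares proves the rate. ∎

### C.2 Proof of Theorem 4

Convergence of the conditioner is part of Lemma 4. The idea for the rest is that $\log G_t$ is spread over a scale $t^{-1/2}$, while it can move by only $t^{-1+o(1)}$ afterwards.

Put $X_t=\log G_{t,J}$. The image of $\Gamma$ under $h\mapsto-2\log h$ is covered by countably many graphs
$$\Gamma'=\{x\in\mathbb R^J:x_c=f(x_{J\setminus c})\},$$
with $c\in J$ and $f$ Lipschitz. Fix one of them. Let $\mathcal B$ be the event that $X_t$ converges to a point $X_\infty\in\Gamma'$ with $\|X_t-X_\infty\|=o(t^{-3/4})$. This event is invariant under time shifts of the Markov chain $(w_t,G_t)$. By Lemma 4, it suffices to show that $\mathcal B$ has probability zero on the event that each coordinate in $J$ has two nonzero gradients.

*Step 1: a diffuse initial state.* Suppose first that the chain starts with $X_0$ standard Gaussian and independent of the rest of the initial state. Add $a$ to $X_{0,c}$, and add $a/2$ to $\log\xi_{s,c}$ for every $s<t$. By induction in (4), this leaves $w_0,\dots,w_t$ unchanged. It adds $a$ to $X_{t,c}$ and changes no other coordinate of $X_t$.

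For each of these $t+1$ variables, the squared Hellinger distance between the original and shifted laws is at most $Ca^2$, by Assumption 2 for the noise variables. Squared Hellinger distance is subadditive over products, and total variation is at most a constant times Hellinger distance. So the law of $X_t$ is within total variation $C|a|\sqrt{t+1}$ of its translate by $a$ in coordinate $c$.

Let $S_t=\{x:|x_c-f(x_{J\setminus c})|\le t^{-3/4}\}$. For any $n$, its translates by $3kt^{-3/4}$ in coordinate $c$, for $0\le k<n$, are disjoint. Therefore
$$\mathbb P(X_t\in S_t)\le1/n+Cnt^{-1/4}.$$
Since $n$ is arbitrary, this probability tends to zero. On $\mathcal B$ we have $X_t\in S_t$ for all large $t$, so Fatou's lemma gives $\mathbb P(\mathcal B)=0$.

*Step 2: the actual initial state.* Fix a time $T$, the batches before $T$, and the set of pairs $(s,c)$ with $s<T$ and $\hat g_{s,c}\ne0$. Suppose that each $c\in J$ occurs at least twice. Countably many such events cover the event of interest.

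Given the past and the batch, each nonzero increment $\Delta_{s,c}=w_{s+1,c}-w_{s,c}$ is a smooth function of $\xi_{s,c}$ with nonzero derivative. On the fixed event, the joint law of the nonzero increments is therefore absolutely continuous. By (4),
$$w_{T,c}=w_{0,c}+\sum_{s<T}\Delta_{s,c},\qquad\log G_{T,c}=\log\varepsilon-\sum_{s<T}\log(1-\Delta_{s,c}^2/\eta^2).$$
The function $-\log(1-\Delta^2/\eta^2)$ is strictly convex. So for $c\in J$, this map from the nonzero increments to $\mathbb R^2$ is a submersion outside the null set where they are all equal.

Different coordinates use different increments. Hence, on the fixed event, the law of $(w_T,G_T)$ is absolutely continuous with respect to an initial law of the kind used in Step 1. The Markov property completes the proof. ∎

### C.3 Proof of Theorem 5

Fix a hidden layer $l$, and sets of survivors in it and in the adjacent hidden layers, with $k_l>N(k_{l-1}+k_{l+1})$. For each survivor $j$ of layer $l$, fix its pattern $\pi_j$ and the nonempty support $J_j$ of its weights. There are finitely many such choices. The $J_j$ are disjoint sets of network coordinates. Let $J$ be their union.

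If a hidden unit $c$ does not survive, its forward and backward signals vanish, so $\psi_c=0$. The forms $\psi_c$ of input units are fixed by the data. The environment therefore ranges in an affine space of dimension at most $N(k_{l-1}+k_{l+1})$.

For a given environment, consider the vectors that are viable for $(\psi,\pi_j)$ with a kernel vector $\chi$ satisfying $\{c:\psi_c(\chi)\ne0\}=J_j$. Let $\mathcal Y_j(\psi)\subset\mathbb R^{J_j}_{>0}$ be the set of their restrictions to $J_j$. Whether such a $\chi$ is a kernel vector does not depend on the entries outside $J_j$. So points of $\mathcal Y_j(\psi)$ on one ray extend to proportional viable vectors, which form a chain.

By Theorem 2(b), each ray contains at most $2N$ points of $\mathcal Y_j(\psi)$. This set is semialgebraic, so its dimension is at most $|J_j|-1$. The set
$$\Gamma=\bigcup_\psi\prod_j\mathcal Y_j(\psi)$$
is the projection of a semialgebraic set whose fibers over $\psi$ have dimension at most $|J|-k_l$. Hence
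$$\dim\Gamma\le N(k_{l-1}+k_{l+1})+|J|-k_l<|J| ,$$
and $\Gamma$ is a finite union of $C^1$ submanifolds of positive codimension.

Suppose that, on $\mathcal M$, some limit direction realizes the fixed choices. By Lemma 4 and Theorem 2(a), $h_{\infty,J}\in\Gamma$. Each coordinate in $J$ is unbounded along the trajectory, so it has infinitely many nonzero gradients. By Theorem 4, this event has probability zero. ∎
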